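# Adaptive Rest-Katyusha Can Lose Its Acceleration: Lower Bounds for Two-Sided Restart Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Rest-Katyusha doubles or halves an estimate of the strong convexity constant $\mu$ according to the decay of the composite gradient map. We show that this rule can forfeit acceleration. Consider sums of $n$ smooth convex functions with condition number $\kappa\ge Cn$, an initial estimate at least $C\mu$, and a short warm start. Reaching a small relative accuracy $\delta$ can then take $\Omega(\min\{\kappa,\sqrt n\,\kappa^{3/4}\}\log\frac1\delta)$ component gradients, whereas a correctly tuned period needs $O(\sqrt{n\kappa}\log\frac1\delta)$. For $\kappa\le n^2$ the lower bound is the complexity of non-accelerated SVRG, and we match it from above for unregularized problems. For narrower ranges of the initial estimate and of $\kappa$, we obtain the same loss on a Lasso with identical mini-batches, and a smaller polynomial loss with single-sample losses.

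## 1 Introduction

Regularized empirical risk minimization asks for

$$x^\star\in\arg\min_{x\in\mathbb R^d}\Big\{F(x):=f(x)+\lambda g(x)\Big\},\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).$$

Each loss $f_i$ is convex and $L$-smooth, and $g$ is a convex penalty such as the $\ell_1$ norm. We write $\mu$ for the quadratic growth constant of $F$, put $\kappa=L/\mu$, and measure cost in evaluations of the gradients $\nabla f_i$.

### 1.1 Accelerated variance reduction and restarts

On strongly convex problems, proximal SVRG [1] reaches accuracy $\delta$ at cost $O((n+\kappa)\log\frac1\delta)$. Katyusha [2] improves this to

$$O\big((n+\sqrt{n\kappa})\log\tfrac1\delta\big),\tag{1}$$

but must be given $\mu$. Tang, Golbabaee, Bach and Davies [3] restart the convex version of Katyusha periodically. After a warm start, and down to a statistical tolerance, their method Rest-Katyusha attains (1) with a *restricted* strong convexity constant in place of $\mu$.

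That constant is rarely known, so they also propose a heuristic, Adaptive Rest-Katyusha. It doubles its estimate when the composite gradient map has decreased enough, and halves it otherwise. In their Lasso experiments it is often comparable to the best tuned period. They leave provably good adaptive schemes to future work.

### 1.2 Restarting when the growth constant is unknown

The deterministic schemes of Nesterov [4], Lin and Xiao [5], and Fercoq and Qu [6] also monitor the gradient map. They only ever lower their estimate, and they keep acceleration up to logarithms.

The closest work on randomized methods is by Fercoq and Qu [7]. Their Theorem 3 shows that a predetermined variable schedule, with a function-value safeguard, gives Katyusha the rate (1) up to logarithms. Ignorance of $\mu$ therefore has no polynomial cost in itself. They also prove linear convergence of accelerated coordinate descent with any fixed period of at least one pass. Their Remark 6 leaves open the extension of that result to methods such as Katyusha.

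Negative results are known for the different tests of O'Donoghue and Candès [8]. The function test can restart too often in experiments [9], and the gradient test may never fire [10]. We know of no earlier worst-case analysis of the two-sided rule of [3].

### 1.3 This work

We construct problems on which the rule keeps its period far too short for as long as we wish. This happens without any statistical tolerance, and even when the initial estimate is only a large constant multiple of the true value. Changing the factors by which the estimate is raised and lowered does not help.

We also prove that Katyusha converges linearly under arbitrary bounded restart schedules with periods of at least 12. For unregularized strongly convex problems the periods may be unbounded. On that class, for $Cn\le\kappa\le n^2$ and the initializations above, the worst-case complexity of Adaptive Rest-Katyusha at small accuracy is thus $\Theta(\kappa\log\frac1\delta)$.

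## 2 Adaptive Rest-Katyusha Algorithm

Put $m=2n$, $\eta=1/(3L)$ and $\psi=\lambda g$. Epoch $s$ of Katyusha uses the weights $\theta=\theta_s=\frac2{s+4}$ and $\rho=\rho_s=\frac12-\theta_s$, and a snapshot $\hat x=\hat x^s$. For $k=0,\dots,m-1$ it draws a uniform index $i$ and computes

$$\begin{aligned}
x_{k+1}&=\theta z_k+\tfrac12\hat x+\rho y_k,&\nabla_{k+1}&=\nabla f(\hat x)+\nabla f_i(x_{k+1})-\nabla f_i(\hat x),\\
z_{k+1}&=\operatorname{prox}_{\eta\psi/\theta}(z_k-\tfrac\eta\theta\nabla_{k+1}),&y_{k+1}&=\operatorname{prox}_{\eta\psi}(x_{k+1}-\eta\nabla_{k+1}).
\end{aligned}$$

The next epoch starts from $y^{s+1}=y_m$, $z^{s+1}=z_m$ and $\hat x^{s+1}=\frac1m\sum_{k=1}^my_k$. A *cycle* $\mathrm{Kat}(x,S)$ starts all three sequences at $x$ and returns $\hat x^S$. Progress is measured by the norm of the composite gradient map,

$$G(x)=L\,\|x-\operatorname{prox}_{\psi/L}(x-\nabla f(x)/L)\|.$$

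It satisfies the standard bound $G(x)^2\le2L(F(x)-F^\star)$.

> **Algorithm 1** ([3, Algorithm 3] is the case $A=B=2$)
>
> **Input:** $x^0$, an estimate $\mu_0$, a warm start length $S_0\ge1$, and constants $\beta\ge2$, $A,B>1$.
>
> Set $x^1=\mathrm{Kat}(x^0,S_0)$ and $\mu_1=\mu_0$. For $t=1,2,\dots$:
> 1. Set $S_t=\lceil\beta\sqrt{32+12L/(n\mu_t)}\rceil$ and $x^{t+1}=\mathrm{Kat}(x^t,S_t)$.
> 2. If $G(x^{t+1})\le G(x^t)/\beta$, test $t$ *passes* and $\mu_{t+1}=A\mu_t$. Otherwise it *fails* and $\mu_{t+1}=\mu_t/B$.

Cycle $t$ leads from $x^t$ to $x^{t+1}$, and $S_t\ge12$ for $t\ge1$. The cost of reaching $x^t$, up to an absolute constant, and its relative error are

$$N_t=n\sum_{j<t}S_j,\qquad\delta_t=\frac{F(x^t)-F^\star}{F(x^0)-F^\star}.$$

**The weakness of the test.** During a failed test, $G$ may increase. If it falls back in the next cycle, that test passes and undoes the correction. An oscillating $G$ can therefore hold the estimate in place while the objective hardly moves. Our task is to produce such oscillations on a convex problem, at every restart over a long run.

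## 3 Worst-case analysis of Adaptive Rest-Katyusha

### 3.1 Assumptions

**A. 1.** *Each $f_i$ is convex with $L$-Lipschitz gradient, and $g$ is finite and convex.*

**A. 2.** *(Quadratic growth) $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$ for all $x$.*

This is the effective restricted strong convexity of [3, Lemma 3.3] with zero tolerance and $\mu_c=\mu/2$. It is implied by the next assumption.

**A. 3.** *$f$ is $\mu$-strongly convex.*

Throughout, $c$ and $C$ denote small and large positive constants that depend only on $\beta,A,B$. Their values may change between occurrences.

### 3.2 Main results

**Theorem 3.1.** *Let $\kappa\ge Cn$, $\mu_0\ge C\mu$ and $S_0\le c\sqrt{\kappa/n}$. For every $T$ and $\lambda\ge0$ there are a starting point and a problem satisfying **A.1** and **A.3**, with $g=\|\cdot\|_1$ and $f_1=\dots=f_n$, on which every run of Algorithm 1 has*

$$\delta_t\ge\kappa^{-C}\exp\Big(-\frac{CN_t}{\min\{\kappa,\sqrt n\,\kappa^{3/4}\}}\Big),\qquad t\le T.$$

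That example is piecewise quadratic. In the next one the loss is quadratic, and the test is misled by coordinates leaving the support.

**Theorem 3.2.** *(Lasso) Let $A=B=2$, $Cn\le\kappa\le cn^2$, $\mu_0\ge CL/n$ and $S_0=S_1$. For every $T$ and $\lambda>0$ there are a starting point and data $X,\mathbf y$ with $\mu I\preceq X^\top X\preceq LI$ such that the following holds for $f_i(x)=\frac12\|Xx-\mathbf y\|^2$ and $g=\|\cdot\|_1$. For all $t\le T$, Algorithm 1 uses its smallest possible period $S_t=\lfloor\beta\sqrt{32}\rfloor+1$, and*

$$\delta_t\ge c\,(n/\kappa)^2\exp(-CN_t/\kappa).$$

A polynomial loss remains when the components differ and sampling is noisy, already at constant accuracy.

**Theorem 3.3.** *(Single-sample losses) Let $A=B=2$, $Cn\le\kappa\le n^2$, $\sqrt{\mu L/n}\le\mu_0\le L/n$ and $S_0=S_1$. There is a problem satisfying **A.1** and **A.2**, with $\lambda=0$ and each $f_i$ depending on at most one coordinate, on which Algorithm 1 started at $0$ behaves as follows. With probability at least $0.9$, it has $\delta_t\ge\frac12$ whenever $N_t\le c\,n^{1/4}\kappa^{3/4}$.*

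For the upper bound we use

$$V(x)=\tfrac12\|x-x^\star\|^2+2m\eta\,(F(x)-F^\star).$$

**Theorem 3.4.** *Assume **A.1** and **A.2**. Let $x^{t+1}=\mathrm{Kat}(x^t,S_t)$, where each $S_t\ge12$ is an arbitrary function of the history before cycle $t$.*

*(a) The sequence $V(x^t)\prod_{j<t}\big(1+\frac{nS_j}{48\kappa+64n}\big)$ is a supermartingale.*

*(b) If $\lambda=0$ and **A.3** holds, then $V(x^t)\exp\big(\frac{cN_t}{n+\kappa}\big)$ is a supermartingale, with $c$ absolute.*

**Corollary 3.5.** *Let $A=B=2$, $Cn\le\kappa\le n^2$, $\mu_0\ge C\mu$, $S_0=S_1$ and $\delta\le\kappa^{-C}$. Over problems with $\lambda=0$ satisfying **A.1** and **A.3**, the worst-case cost for Algorithm 1 to reach $\delta_t\le\delta$ with probability $0.9$ is $\Theta(\kappa\log\frac1\delta)$.*

**Proof technique.** We fix the outcomes of all tests in advance, which fixes the schedule. For Theorem 3.1 we then build one three-dimensional block per cycle. The block travels down a gentle slope and meets a wall in the last epoch of its cycle. Momentum amplifies its gradient by the period $S$, and averaging across a bend amplifies it by a further $\sqrt n$. Afterwards the block converges quickly.

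About $nS^2$ waiting blocks can be hidden under one such spike. Halving the error along the slope takes about $\kappa/(nS^2)$ cycles. These counts agree at $S=(\kappa/n^2)^{1/4}$, which explains the exponent. Full proofs are in the supplementary material.

**Comparison with simpler methods.** For $\kappa\le n^2$, Theorem 3.1 gives the complexity of SVRG. For $\kappa\ge n^2$ it gives at least the complexity $n\sqrt\kappa$ of restarted full-gradient acceleration. In the worst case, Algorithm 1 gains nothing over the better of these two methods.

**Restarting too early.** By Theorem 3.4(a), any schedule with periods between 12 and $O(1+\kappa/n)$ retains the rate of SVRG, for every regularizer. In particular, at zero tolerance Rest-Katyusha converges linearly however much $\mu$ is overestimated. The guarantee in [3, Theorem B.1] allows a factor below $\beta^2/4$.

**Scope.** The examples depend on the inputs of the algorithm, and in Theorems 3.1 and 3.2 their dimension grows with $T$. They concern the restart points, which are the outputs of the method. They do not conflict with the experiments of [3] or with its guarantee for a known constant.

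## 4 Conclusion

Raising the estimate after each drop of the gradient map can remove the acceleration of restarted Katyusha. For unregularized strongly convex problems with $Cn\le\kappa\le n^2$, we determined the worst case up to constants under the conditions of Corollary 3.5. We do not know whether $\sqrt n\,\kappa^{3/4}$ is sharp for $\kappa\gg n^2$, or whether Theorem 3.2 extends to a Lasso with one row per component.

## References

[1] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. arXiv:1603.05953.

[3] J. Tang, M. Golbabaee, F. Bach and M. Davies. Rest-Katyusha: Exploiting the solution's structure via scheduled restart schemes. arXiv:1803.02246.

[4] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

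[5] Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.*, 2015.

[6] O. Fercoq and Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. arXiv:1709.02300.

[7] O. Fercoq and Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. arXiv:1803.05771.

[8] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 2015.

[9] O. Hinder and M. Lubin. A generic adaptive restart scheme with applications to saddle point algorithms. arXiv:2006.08484.

[10] C. Bao, L. Chen, J. Li and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.

[11] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

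[12] B. Li, B. Shi and Y. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.*, 2024.

# Supplementary Material

Section A proves the upper bounds, whose lemmas are also used in the constructions. Sections B, C and D prove the three lower bounds.

## A Proof of Theorem 3.4 and Corollary 3.5

Normalize $x^\star=0$ and $F^\star=0$, and let $D(v,x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle$. We begin with Allen-Zhu's one-step inequality [2]. We derive it here because we need a general comparison point and the slack.

**Lemma A.1.** *Write $x=x_{k+1}$, and let $\mathbb E_k$ average over the current index. For any $u$ determined before the step,*

$$\mathbb E_k\Big[F(y_{k+1})+\frac{\theta^2}{2\eta}\|z_{k+1}-u\|^2\Big]\le\theta F(u)+\tfrac12F(\hat x)+\rho F(y_k)+\frac{\theta^2}{2\eta}\|z_k-u\|^2.$$

*If $\lambda=0$, one may subtract from the right side*

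$$\Xi_k=\tfrac1{18}D(\hat x,x)+\rho D(y_k,x)+\theta D(u,x)+\tfrac\eta3\|\nabla f(x)\|^2.$$

*Proof.* The point $y_{k+1}$ minimizes $\Psi(y)=\langle\nabla_{k+1},y-x\rangle+\frac1{2\eta}\|y-x\|^2+\psi(y)$. Smoothness and Young's inequality give

$$\mathbb E_kF(y_{k+1})\le f(x)+\mathbb E_k\Psi(y_{k+1})+\frac{\sigma^2}{4L},\qquad\sigma^2:=\mathbb E_k\|\nabla_{k+1}-\nabla f(x)\|^2.\tag{2}$$

The standard inequality $\frac1n\sum_i\|\nabla f_i(v)-\nabla f_i(v')\|^2\le2LD(v,v')$ gives $\sigma^2\le2LD(\hat x,x)$.

Bound $\Psi(y_{k+1})$ by the value of $\Psi$ at $\theta z_{k+1}+\frac12\hat x+\rho y_k$. By convexity of $\psi$ and optimality of $z_{k+1}$, this is at most

$$\theta\langle\nabla_{k+1},u-z_k\rangle+\theta\psi(u)+\tfrac12\psi(\hat x)+\rho\psi(y_k)+\tfrac{\theta^2}{2\eta}\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big).$$

The first claim now follows from the identity

$$f(x)+\theta\langle\nabla f(x),u-z_k\rangle=\theta[f(u)-D(u,x)]+\tfrac12[f(\hat x)-D(\hat x,x)]+\rho[f(y_k)-D(y_k,x)].$$

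For $\lambda=0$, expand the two updates directly. The left side of the lemma is at most

$$f(x)+\theta\langle\nabla f(x),u-z_k\rangle+\tfrac{\theta^2}{2\eta}\|z_k-u\|^2-\tfrac\eta3\|\nabla f(x)\|^2+\tfrac{2\eta}3\sigma^2.$$

Use the same identity and $\frac{2\eta}3\sigma^2\le\frac49D(\hat x,x)$. ∎

The first bound in the next lemma is the usual guarantee [2]. The second uses a potential of the form in [7, Theorem 1]. Its proof compares with an earlier iterate, as in [11].

**Lemma A.2.** *Under **A.1**, the point $x^+=\mathrm{Kat}(x,S)$ satisfies*

$$\mathbb E[F(x^+)-F^\star]\le\frac{8V(x)}{m\eta(S+4)^2},\tag{3}$$

$$\mathbb EV(x^+)+\frac{S-9}8\,m\eta\,\mathbb E[F(x^+)-F^\star]\le V(x).\tag{4}$$

*Proof.* Put $V=V(x)$. In epoch $s$ let $d_k=\mathbb EF(y_k)$ and $\hat d_s=\mathbb EF(\hat x^s)$, so that $m\hat d_{s+1}\le\sum_{k=1}^md_k$. Define

$$\mathcal E_s=\tfrac m2\hat d_s+\rho_s\mathbb EF(y^s)+\tfrac{\theta_s^2}{2\eta}\mathbb E\|z^s\|^2.$$

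Summing Lemma A.1 with $u=0$ over the first $k$ steps gives

$$\tfrac{\theta^2}{2\eta}\mathbb E\|z_k\|^2+(1-\rho)\sum_{j=1}^kd_j+\rho d_k+\tfrac{m-k}2\hat d_s\le\mathcal E_s.\tag{5}$$

Take $k=m$ and compare coefficients, using

$$\frac{1-\rho_s}{\theta_s^2}\ge\frac1{2\theta_{s+1}^2},\qquad\frac1{\theta_s^2}\ge\frac{1-\theta_{s+1}}{\theta_{s+1}^2}.$$

This shows that $\mathcal E_s/\theta_s^2$ is nonincreasing. Hence $\mathcal E_s\le\theta_s^2V/\eta$, which proves (3).

Next sum Lemma A.1 with $u=\hat x$ over the remaining steps:

$$(1-\rho)\sum_{j>k}(d_j-\hat d_s)+\rho(d_m-d_k)\le\tfrac{\theta^2}{2\eta}\mathbb E\|z_k-\hat x\|^2.$$

Add half of this to (5) and multiply by $\eta/\theta$. Since $\frac{1-\rho}{2\theta}=\frac{s+8}8$, we get

$$\theta\,\mathbb E\big[\tfrac12\|z_k\|^2-\tfrac14\|z_k-\hat x\|^2\big]\le\theta V-\tfrac{s+8}8m\eta\,\hat d_{s+1}.\tag{6}$$

In (2), use $\Psi(y_{k+1})\le\Psi(0)-\frac1{2\eta}\|y_{k+1}\|^2$. Also use $\sigma^2\le4L[D(0,x_{k+1})+D(\hat x,0)]$ and $D(\hat x,0)\le F(\hat x)$. This yields

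$$\tfrac12\mathbb E\|y_{k+1}\|^2\le\tfrac12\mathbb E\|x_{k+1}\|^2+\eta\hat d_s.$$

Since $x_{k+1}$ is a convex combination,

$$\|x_{k+1}\|^2\le\theta\|z_k\|^2+\tfrac12\|\hat x\|^2+\rho\|y_k\|^2-\tfrac\theta2\|z_k-\hat x\|^2.$$

Suppose inductively that $\frac12\mathbb E\|y_k\|^2\le V$ and $\frac12\mathbb E\|\hat x^s\|^2+2\eta\hat d_s\le V$. Both hold initially. The last two displays and (6) give

$$\tfrac12\mathbb E\|y_{k+1}\|^2+\tfrac{s+8}8m\eta\,\hat d_{s+1}\le V.$$

By Jensen's inequality the same holds with $\hat x^{s+1}$ in place of $y_{k+1}$. As $m\ge2$, this closes the induction. The case $s=S-1$ is (4). ∎

**Proof of Theorem 3.4(a).** Combine (4) with $\frac{S-9}8\ge\frac S{32}$ and $V\le(\frac1\mu+2m\eta)(F-F^\star)$. ∎

**Proof of Theorem 3.4(b).** Let $K=1+\kappa/n$. We need $\mathbb EV(x^+)\le e^{-cS/K}V(x)$ for one cycle. Part (a) gives this for $S\le CK$. For longer cycles we prove linear convergence without restart, which is known for Nesterov's deterministic method [12].

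Take $u=0$ and put $\Sigma_s=\sum_k\mathbb E\Xi_k$. Keeping the slack in (5) gives $\mathcal E_{s+1}\le\mathcal E_s-\Sigma_s$. With $x=x_{k+1}$, we have

$$\theta z_k=\theta x+\tfrac12(x-\hat x)+\rho(x-y_k),\qquad f(y_k)\le\|\nabla f(x)\|^2/\mu+2D(y_k,x).$$

Strong convexity and the variance bound then give

$$\tfrac{\theta^2}{2\eta}\|z_k\|^2+\rho f(y_k)\le C\kappa\,\Xi_k,\qquad\mathbb E_k\|y_{k+1}-\hat x\|^2\le C\Xi_k/\mu.\tag{7}$$

Choose $k$ with $\mathbb E\Xi_k\le\Sigma_s/m$, and sum Lemma A.1 from that step to the end of the epoch. By (7),

$$\mathcal E_{s+1}\le CK\Sigma_s+\tfrac m2(\hat d_s+\hat d_{s+1}).\tag{8}$$

Convexity gives $f(\hat x)\le D(\hat x,x)+\langle\nabla f(x),\hat x\rangle$. Summing over the epoch,

$$m\hat d_s\le18\Sigma_s+\tfrac{\theta_s}\eta\,\mathbb E\langle z^s-z^{s+1},\hat x^s\rangle.$$

Sum this by parts over $j\le s\le j+W$, where $W\ge1$. The interior terms are $\eta^{-1}\mathbb E\langle\theta_sz^s,\ \hat x^s-\hat x^{s-1}-\hat x^{s-1}/(s+3)\rangle$. For $s\ge j$, the definition of $\mathcal E_s$ and (7) give

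$$\mathbb E\|\theta_sz^s\|^2\le2\eta\mathcal E_j,\qquad\mathbb E\|\hat x^s\|^2+\sum_{s'>j}\mathbb E\|\hat x^{s'}-\hat x^{s'-1}\|^2\le\frac{C\mathcal E_j}{m\mu}.$$

Cauchy–Schwarz, applied to the interior and the two boundary terms, yields $\sum_{s=j}^{j+W}m\hat d_s\le C\sqrt{KW}\,\mathcal E_j$. Hence (8) gives

$$W\mathcal E_{j+W}\le C(K+\sqrt{KW})\,\mathcal E_j.$$

If $W$ is a large constant multiple of $K$, the energy therefore halves every $W$ epochs. Also $\mathcal E_W\le\theta_W^2V(\hat x^0)/\eta$ and $\mathbb EV(\hat x^S)\le CK\eta\,\mathcal E_S$. Thus $\mathbb EV(\hat x^S)\le C2^{-S/W}V(\hat x^0)$ for $S\ge W$, which covers the long cycles. ∎

**Proof of Corollary 3.5.** The lower bound is Theorem 3.1 with $T$ large. For the upper bound, apply the maximal inequality to the supermartingale in (b). With probability $0.9$, we have $\delta_t\le C\kappa e^{-cN_t/\kappa}$ for all $t$. Finally $N_1\le\kappa$ and $N_{t+1}\le3N_t$, so completing the last cycle costs only a constant factor. ∎

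## B Proof of Theorem 3.1

We first take $\lambda=0$ and $f_i=f$, so the method is deterministic. For a fixed schedule, the blocks of a separable function evolve independently. Replacing a block $\phi$ by $\varsigma^2\phi(\cdot/\varsigma)$, and scaling its starting point, multiplies its trajectory and gradients by $\varsigma$.

Consider one coordinate in one epoch. Call $p_k=-\nabla_k$ the *force* and $J=x_1-y_0$ the *jump*. Since $y_k=\theta z_k+\frac12\hat x+\rho y_{k-1}$, we have $x_{k+1}=y_k+\rho(y_k-y_{k-1})$ for $k\ge1$. Therefore

$$y_k=y_0+\chi_{k-1}J+\eta\sum_{j\le k}\chi_{k-j}p_j,\qquad x_k=y_k-\eta p_k,\qquad\chi_i:=\sum_{l=0}^i\rho^l\in[1,2].\tag{9}$$

By *visited points* we mean the $x_k$, the $y_k$ and the snapshots. Each is a convex combination of the values of $z$ computed so far in the cycle.

**Lemma B.1.** *Suppose a scalar cycle of period $S$ starts at $a_0$, and all its forces lie in $[u/2,u]$. Put $\omega=m\eta u$. No visited point exceeds the output by more than $CS\omega$.*

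*Let $w$ and $J$ be the value of $y_0$ and the jump in the last epoch. If $S\ge C$, then*

$$cS\omega\le J\le CS\omega,\qquad w\ge a_0+cS^2\omega.$$

*In that case the output is at least $w$, and no point visited before the last epoch exceeds $w$.*

*Proof.* In epoch $s$, the sequence $z$ increases by some $\zeta_s\in[\frac14,\frac12](s+4)\omega$. Thus $Z_s=z^s-y^s$ lies in $[0,\omega(s+4)^2/4]$. The jump of epoch $s$ is $J_s=\theta_sZ_s-\frac12(y^s-\hat x^s)$. By (9),

$$Z_{s+1}=Z_s+\zeta_s-\chi_{m-1}J_s+O(\omega),\qquad J_{s+1}=\theta_{s+1}Z_{s+1}-\alpha_sJ_s+O(\omega),$$

where $\alpha_s=\frac1{2m}\sum_{k<m}k\rho_s^k\in[0,\frac14]$.

The second recursion gives $|J_s|\le C(s+4)\omega$. The first then gives $|\theta_{s+1}Z_{s+1}-\theta_sZ_s|\le C\omega$. Induction in the second, from $J_0=0$, now yields

$$\tfrac34\theta_sZ_s-C\omega\le J_s\le\theta_sZ_s+C\omega.$$

Consequently $Z_{s+1}\ge\frac s{s+4}Z_s+(\frac s4-C)\omega$. Iterating from $\lceil s/2\rceil$ gives $Z_s\ge cs^2\omega$, and hence $J_s\ge cs\omega$, for all $s$ above a constant $s_0$.

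From epoch $s_0$ on, $y$ is increasing, gains at least $cs\omega$ per epoch, and satisfies $x_k\le y_k$. Earlier points lie in $[a_0,a_0+C\omega]$. For large $S$, (9) places the new points of the last epoch in $[w,w+2J+2\omega]$. All claims follow. ∎

Now fix a schedule satisfying

$$m\eta\mu(S_j+4)^2\le1\quad\text{for all }j.\tag{10}$$

The *free trajectory* is the run on $\frac\mu2(1-a)^2$ from $a=0$. Let $1-q_t$ be its position at the start of cycle $t$. By induction over the steps, that cycle advances by at most $q_tm\eta\mu(S_t+4)^2/4\le q_t/4$. So Lemma B.1 applies with $u=\mu q_t$ and defines a point $w_t$. Moreover

$$\tfrac34\le1-\tfrac14m\eta\mu(S_t+4)^2\le q_{t+1}/q_t\le1.\tag{11}$$

**Lemma B.2.** *(One spike) Assume (10). Suppose that $S_j\ge S_*\ge C$ for $j\ge t$, and that $S_{t+1}\ge S_t/(2\sqrt A)$. Suppose also that the free trajectory visits no point above $w_t$ before cycle $t$. Then there is a $\mu$-strongly convex, $L$-smooth function $\phi_t$ on $\mathbb R^3$ such that, from the origin, the gradient norms $\gamma_j$ at the end of cycle $j$ satisfy*

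$$\gamma_j=\mu q_{j+1}\ \ (j<t),\qquad\gamma_t\ge c\sqrt n\,S_t\,\mu q_t,\qquad\gamma_{t+i}\le(C/S_*)^i\gamma_t\ \ (i\ge1).$$

*Proof.* Take $u,\omega,w,J$ from cycle $t$. Set

$$\Lambda=\frac L4,\qquad\nu=\frac1{100m\eta},\qquad\vartheta=\sqrt{\nu/\Lambda}=\sqrt{0.06/n}.$$

For an offset $v\ge0$ chosen below, let

$$\phi_t(a,b,r)=\frac\mu2(1-a)^2+\frac\nu2\big[b^2+(a-w-b)_+^2\big]+\frac\Lambda2\big[r^2+(\vartheta(b-v)-r)_+^2\big].$$

By (10), $\mu/\nu\le100/S_*^2$. So $\phi_t$ is $\mu$-strongly convex, and its smoothness constant is at most $\mu+4\nu+2\Lambda\le L$. Before the last epoch of cycle $t$ both hinges vanish, $b=r=0$, and $a$ follows the free trajectory. This proves the first claim.

**Step 1: the last epoch.** Superscripts $x$ and $y$ indicate the sequence. Put $H_k=(\vartheta(b^x_k-v)-r^x_k)_+$. Since $\eta\Lambda=\frac1{12}$,

$$r^y_k=\tfrac{11}{12}r^x_k+\tfrac1{12}H_k.$$

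If $r^y_k\ge\frac23r^y_{k-1}\ge0$, then $r^x_{k+1}\ge\frac34r^y_k$, and so $r^y_{k+1}\ge\frac23r^y_k$. Hence $r\ge0$ throughout the epoch, and

$$r^y_k\ge\tfrac1{12}(r_k^x+H_k)\ge\tfrac\vartheta{12}(b^x_k-v)_+.\tag{12}$$

We claim that all $x_k,y_k$ with $k\ge1$ satisfy

$$J/2\le a-w\le3J,\qquad0\le b\le0.06J.\tag{13}$$

Here $w+3J\le1$, because $J\le Cq_t/S_t$ by (10). At a point satisfying (13) with $r\ge0$, the force on $a$ lies in $[-3\nu J,u]$. The force on $b$ lies between $\nu(a-w-3b)\ge\nu J/4$ and $3\nu J$. By (9), the next points then have $a-w\in[0.94J,2J+2\omega]$ and $b\in[0,0.06J]$. Since $2\omega\le J$, (13) follows by induction.

Let $(\hat a,\hat b,\hat r)$ be the output of the cycle. From $0\le r^y_m=\frac1{12}\sum_j\chi_{m-j}(H_j-r^x_j)$ we get $\sum_jr^x_j\le2\sum_jH_j$. Thus $\hat r\le\vartheta J$.

**Step 2: the spike.** The value $\hat b\in[0,0.06J]$ is continuous in $v$, so we may choose $v$ with $\hat b=v$. The second hinge then vanishes at the output, and $\partial_r\phi_t=\Lambda\hat r$ there.

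Put $\iota=\eta\nu J/4=J/(400m)$. The force bounds give $b^y_k-b^y_{k-1}\ge\iota$ and $b^x_k\ge b^y_k-12\iota$. Pairing step $k$ with step $k+n$,

$$\frac1m\sum_k(b^y_k-\hat b)_+=\frac1{2m}\sum_k|b^y_k-\hat b|\ge\frac{m\iota}8.$$

If $m\ge200$, (12) gives $\Lambda\hat r\ge\frac{\Lambda\vartheta}{12}(\frac m8-12)\iota\ge cLJ/\sqrt n$. If $m<200$, we use that the output satisfies (13), so $|\partial_b\phi_t|\ge\nu J/4\ge cLJ/\sqrt n$. Since $J\ge cS_tnu/L$, the second claim follows in both cases.

**Step 3: decay.** Put $\ell=u/\nu$, $\tilde a=a-w$, $x^\circ=(w,0,0)$ and $u'=\mu(1-w)\in[u/2,u]$. Then

$$\phi_t(a,b,r)-\phi_t(x^\circ)\ge-u'\tilde a+\tfrac\nu8(\tilde a_+^2+b^2+r^2).$$

So the minimizer is within $8\ell$ of $x^\circ$, and the objective gap at $x^\circ$ is at most $2u\ell$. Stationarity in $a$ gives $\tilde a-b=(u'-\mu\tilde a)/\nu\ge\ell/4$ at the minimizer. The first hinge is therefore active within distance $\ell/8$ of it, and $\phi_t$ is $\nu/3$-strongly convex there.

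By convexity, a point at distance $R$ from the minimizer has gap $\Delta\ge\frac\nu6R\min\{R,\ell/8\}$. Hence

$$V/(m\eta)\le C\Delta\,\big(1+\Delta/(u\ell)\big).\tag{14}$$

Let $\Delta_j$ be the gap after cycle $j$. After cycle $t$, Step 1 gives $V/(m\eta)\le C\nu J^2\le CS_t^2u\ell$. By (3), $\Delta_{t+1}\le Cu\ell$. By (3) and (14), each later cycle multiplies the gap by at most $C/S_*^2<1$. The last claim follows from $\gamma_j^2\le2L\Delta_j$ and $Lu\ell\le Cnu^2\le C\gamma_t^2/S_*^2$. ∎

**The prescribed outcomes.** Put

$$S_*=\max\{C_1,(\kappa/n^2)^{1/4}\},\qquad\mu_*=L/(nS_*^2).$$

The constant $C_1$ is chosen large first, and the constants in the hypotheses of the theorem afterwards. Let $t_0$ be the first $t\ge1$ with $\mu_0B^{1-t}\le\min\{\mu_*,L/(nS_0^2)\}$. We prescribe that tests $1,\dots,t_0$ fail, and that a later test $t$ passes exactly when $A\mu_t\le\mu_*$.

The resulting estimates fall until time $t_0+1$, rise geometrically if necessary, and then stay in $[\mu_*/(AB),\mu_*]$. In particular,

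$$S_t\ge S_*\ \ (t\ge t_0),\qquad S_j\le S_{t_0}\ \ (j\le t_0),\qquad\mu_j\ge\mu_t/(AB)\ \ (j\ge t>t_0).\tag{15}$$

All estimates are at least $c\min\{\mu_0,\mu_*,L/(nS_0^2)\}$. The hypotheses make this as large a constant multiple of $\mu$ as we wish, so (10) holds. Apart from $S_0$, periods above $CS_*$ occur only during the two geometric phases. By (10), their squares sum to at most $C\kappa/n$. Thus (11) gives

$$q_t\ge c\exp(-CS_*N_t/\kappa).\tag{16}$$

We check the remaining hypothesis of Lemma B.2 for $t\ge t_0$. By Lemma B.1,

$$1-w_t\le q_t(1-cS_t^2m\eta\mu),$$

whereas a point $a$ visited in cycle $j<t$ has $1-a\ge q_t(1-CS_jm\eta\mu)$. So $a\le w_t$ whenever $S_j\le2\sqrt A\,S_t$. This covers all $j$ when $t=t_0$, and $j=t-1$ in general. Induction and $w_{t-1}\le w_t$ cover the rest.

**The objective.** We may assume $T\ge t_0$. Choose a constant $P$ with $A^P\ge2\beta$ and $B^P\ge8$. Define

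$$h_t=q_te^{-\xi t}\mu_{t+1}^{-P},\qquad\xi=C_2/(nS_*^2).$$

Let $f$ be the separable sum of the blocks $\phi_t$ for $t_0\le t\le T$. Scale block $t$ so that its gradient after cycle $t$ has norm $h_t$. Run the prescribed schedule, and consider the end of cycle $j\in[t_0,T]$.

By Lemma B.2 and (15), the blocks $t>j$ contribute to $G^2$ at most

$$\frac{Ch_j^2}{nS_*^2}\sum_{t>j}e^{-2\xi(t-j)}\le\frac{Ch_j^2}{C_2}\le h_j^2,$$

for a constant $C_2$ independent of $C_1$. Take $C_1$ large enough that $\xi\le1$. Then $h_{t-1}\le4A^Ph_t$, so the blocks $t<j$ contribute at most $h_j^2\sum_{i\ge1}(C/S_*)^{2i}\le h_j^2$. Therefore

$$h_j\le G(x^{j+1})\le2h_j.\tag{17}$$

For $t_0<t\le T$, the ratio $G(x^{t+1})/G(x^t)$ is thus at most $2A^{-P}\le1/\beta$ at a prescribed pass. It is at least $\frac3{8e}B^P>1$ at a prescribed failure. For $t\le t_0$, every block keeps at least $\frac34$ of its gradient norm, so the test fails. By induction, Algorithm 1 follows the prescribed schedule.

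**The rate.** For $t\le t_0$ we have $G(x^t)/G(x^0)=q_t$. For $t_0\le t\le T$, (17) gives

$$\frac{G(x^{t+1})}{G(x^0)}\ge\frac38\,q_t\,e^{-\xi(t-t_0)}\Big(\frac{\mu_{t_0+1}}{\mu_{t+1}}\Big)^P.$$

Both estimates in the last factor lie in $[\mu,L]$. Also

$$\xi(t-t_0)\le\frac{CN_{t+1}}{n^2S_*^3}\le\frac{CS_*N_{t+1}}\kappa.$$

Combine these with (16) and $\delta_t\ge\kappa^{-1}G(x^t)^2/G(x^0)^2$. Since $\kappa/S_*\ge c\min\{\kappa,\sqrt n\,\kappa^{3/4}\}$, the theorem follows for $\lambda=0$.

For $\lambda>0$, replace $f$ by $f(x-M\mathbf 1)-\lambda\langle\mathbf 1,x\rangle$ and start at $M\mathbf 1$. For large $M$, the translated minimizer and the finitely many translated iterates and test points have positive coordinates. The $\ell_1$ term cancels the linear term there. So the run, the tests and the gaps are unchanged. ∎

## C Proof of Theorem 3.2

Let $S=\lfloor\beta\sqrt{32}\rfloor+1$. Every estimate above a sufficiently large multiple of $L/n$ gives this period. We analyze the constant schedule $S$, and then show that Algorithm 1 follows it.

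The free trajectory now has $q_t=\pi^t$ for a number $\pi$ with

$$cn/\kappa\le1-\pi\le Cn/\kappa.$$

The upper bound is (11). For the lower bound, $z$ advances by at least $\omega$ in the first epoch of a cycle, and each $y_k$ in the last epoch gives weight $\theta_{S-1}$ to $z_k$.

**One block.** Fix a cycle $t$, and put $u=\mu q_t$ and $\omega=m\eta u$. Let

$$\Lambda=L/4,\quad\vartheta=\sqrt{60/n},\quad\bar\vartheta=\sqrt{1-\vartheta^2},\quad e=(\bar\vartheta,-\vartheta),\quad e^\perp=(\vartheta,\bar\vartheta).$$

The hypotheses force $n$ to be large. Note that $\Lambda\vartheta^2m\eta=10$. For a small constant $\epsilon$, let $k_1=m-\lfloor\epsilon m\rfloor$. Let $w$ be the free value of $z_{k_1}$ in the last epoch of cycle $t$. On points $x=(a,b)$ *constrained to* $b\ge0$, consider

$$\phi(x)=\tfrac\mu2(1-w-\langle e,x\rangle)^2+\tfrac\Lambda2r^2,\qquad r=\langle e^\perp,x\rangle,$$

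started at $-we$.

The final free values of $z$ in cycles $t-1$ and $t$ differ by at least $c\omega$, while $w$ is within $C\epsilon\omega$ of the latter. So no earlier value of $z$ exceeds $w$. Through step $k_1$ of the last epoch, the run is therefore the free trajectory translated onto the line $\mathbb Re$, and $z_{k_1}=0$.

We claim that for $k_1\le k<m$,

$$z_k=(a_k,0),\qquad\theta a_k\in(k-k_1)\eta u\,[\tfrac14,2],\qquad r^x_{k+1}\in(k-k_1)\vartheta\eta u\,[\tfrac14,4].\tag{18}$$

We also claim that the $y$-steps need no projection, and that all points stay within $C\omega$ of the start of the cycle.

Assume this so far. The force at $x_{k+1}$ is $\bar pe-\Lambda re^\perp$ with $\bar p\in[u/2,2u]$, because $\mu\omega\le Cun/\kappa$. Since $\Lambda\vartheta r\le40\epsilon u$, its $a$-component lies in $[u/4,2u]$. Its $b$-component is negative. This proves the claim for $z_{k+1}$.

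The snapshot has $b$-coordinate at least that of $z_0$, which is at least $\vartheta\omega/2$. So $b^x\ge\vartheta\omega/4$ throughout the epoch. A $y$-step lowers $b$ by at most $\vartheta\omega(2/m+\epsilon)$. Hence $b^y\ge\vartheta\omega/8$, no projection occurs, and $r^y=\frac{11}{12}r^x$. The bounds on $r^x$ now propagate through $r^x_{k+1}=\vartheta\theta a_k+\rho r^y_k$. The distance bound propagates because $z$ and the snapshot are within $C\omega$, each $y$-step has length at most $\omega$, and $\rho\le\frac12$. This proves the claims.

At the output, $\hat b\ge\vartheta\omega/8$, and $\hat r\ge c\vartheta\omega$ by (18). The $b$-component of the gradient map is therefore

$$\min\{L\hat b,\ \vartheta\bar p+\bar\vartheta\Lambda\hat r\}\ge cL\vartheta\omega\ge c\sqrt n\,u.$$

**Decay.** The optimality conditions give a minimizer $(a^\star,0)$ with $0\le a^\star\le\omega$ and $\partial_b\phi=\bar p/\vartheta\ge u/(2\vartheta)$. The gap thus satisfies

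$$\Delta\ge\tfrac\Lambda2\big(\vartheta(a-a^\star)+\bar\vartheta b\big)^2+\tfrac u{2\vartheta}b.$$

It follows that $\|x-x^\star\|^2\le4\Delta/(\Lambda\vartheta^2)+C\Delta^2/u^2$, and hence

$$V/(m\eta)\le\big(2.2+C\Delta/(u\omega)\big)\Delta.$$

After cycle $t$ we have $V\le C\omega^2$. By (4), the later gaps sum to at most $Cu\omega$. Within a constant number of cycles, the gap is therefore small enough that $V/(m\eta)\le2.4\Delta$. From then on, (3) contracts it by the factor $\varrho=0.6/\beta^2$ per cycle.

Scale the block by $1/u$. The scaled function, and the state at the start of cycle $t+i$, no longer depend on $t$. So $G^2$ at the end of cycle $t+i$ is a number $R_i$ independent of $t$, with

$$R_i\le\pi^{2i}\ \ (i<0),\qquad R_0\ge cn,\qquad R_i\le Cn\varrho^i\ \ (i\ge0).$$

**Superposition.** Let $\bar\beta=1.25\beta^2$, and let $M$ be an even constant. Take blocks for $t=0,\dots,T$, and scale block $t$ by a further $\sqrt{\Omega_t}$, where

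$$\Omega_t=\bar\beta^{-(t\bmod M)}\pi^{4t}.$$

Then $Q_j:=G(x^{j+1})^2=\sum_t\Omega_tR_{j-t}$. We have $\Omega_t\le\Omega_{t-1}/\bar\beta$ unless $M$ divides $t$, and we may assume $\pi^4\ge0.9$. For $1\le j\le T$ and $i=j\bmod M$, it follows that

$$Q_j-\frac{Q_{j-1}}{\bar\beta}\le\sum_{M\mid t}\pi^{4t}R_{j-t}\le C\pi^{4j}\Big[n\Big(\frac\varrho{0.9}\Big)^i+\frac\kappa n\Big]\le C\Big[\Big(\frac56\Big)^i+\frac{\bar\beta^M\kappa}{n^2}\Big]Q_j.$$

The last step uses $Q_j\ge\Omega_jR_0$. The constant $C$ does not depend on $M$.

Choose $M$ large, and then $\kappa/n^2$ small, so that the right side is at most $Q_j/5$ whenever $i\ge M/2$. For these $j$ we get $Q_j\le Q_{j-1}/\beta^2$, so the test passes. Failures thus never outnumber passes by more than $M/2$. The estimate stays above $2^{-M/2}\mu_0$, and the period stays at $S$.

The gap at $x^{j+1}$ is at least $Q_j/(2L)\ge cn\pi^{4j}/L$. The initial gap is at most $\sum_t\Omega_t/(2\mu\pi^{2t})\le C\kappa/(n\mu)$. Their ratio gives the stated bound.

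**Conversion to a Lasso.** Scale the whole instance down until all partial derivatives at the visited points and at the minimizer are smaller than $\lambda$ in absolute value. The penalty $\lambda|b|-\lambda b$ then gives the same proximal steps, tests and minimizer as the constraint $b\ge0$. Translate the $a$-coordinates far into the positive half-line, as in Section B. Up to a constant, the quadratic minus $\lambda\langle\mathbf 1,x\rangle$ equals $\frac12\|Xx-\mathbf y\|^2$, where $X^\top X$ has eigenvalues $\mu$ and $L/4$. ∎

## D Proof of Theorem 3.3

Put $S_*=(\kappa/n)^{1/4}$ and $\mu_*=L/(nS_*^2)=\sqrt{\mu L/n}$. Prescribe that test $t$ passes exactly when $\mu_t\le\mu_*/2$. The first $t_0$ tests then fail, where $1\le t_0\le C\log S_*$, and afterwards passes and failures alternate. All periods are at most $CS_*$, and from cycle $t_0$ on they are at least $S_*$. We analyze the run with this schedule. Fix small constants $\epsilon\ll\epsilon'$, and let $T=\lfloor\epsilon S_*^2\rfloor$. Since $\kappa\ge Cn$, we have $T\ge2t_0$.

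**The objective.** Let $\omega=m\eta$ and $\nu=1/(100\omega)$. Every coordinate starts at $0$ and carries a function

$$\phi(a)=-a+\tfrac\nu2\big[(a-w)_+^2+(-a)_+^2\big].$$

For each failing $t\in[t_0,T]$, take one coordinate with $w=w_t$, the point given by Lemma B.1 for the trajectory with constant force 1. That trajectory does not visit a point above $w_t$ before the last epoch of cycle $t$, since $CS_*\le cS_*^2$. Add $T$ coordinates with $w=\bar w=CTS_*^2\omega$. Choose $\bar w$ at least ten times $1/\nu$ and ten times every point of that trajectory through cycle $T$.

Give each coordinate its own $l=\lfloor n/(2T)\rfloor\ge\sqrt n$ samples, each with loss $\frac nl\phi$. Set the remaining losses to zero. Then **A.1** holds. The quadratic growth constant of $\phi$ is at least $c/(w+1/\nu)\ge c\mu/\epsilon$, so **A.2** holds too.

**The spikes.** Until a coordinate passes its wall, its derivative is constant and its gradient estimator is exact. Consider the last epoch of cycle $t$ for the coordinate with wall $w_t$. Its force is $1-\frac{n\nu}l(a-w_t)_+$ when one of its samples is drawn, and 1 otherwise.

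By Chernoff's bound, there are at most $4l$ such draws except with probability $e^{-2l/3}$. Call the epoch *good* in that case. Induction in (9) then gives $a-w_t\in[0.88J,3J]$ throughout it. So the derivative at the output lies in $[cS_*,CS_*]$.

**The other coordinates.** Let $Y_j$ be $\nu$ times the total gap, after cycle $j$, of the coordinates with $t<j$. Each coordinate follows Katyusha on a scalar finite sum, and satisfies $V/(m\eta)\le C\Delta(1+\nu\Delta)$.

Let $\mathcal G_j$ be the event that all spike epochs through cycle $j$ are good and that $Y_i\le\epsilon'S_*^2$ for $i\le j$. On $\mathcal G_j$, (3) gives

$$\mathbb E[Y_{j+1}\mid\text{cycles }0,\dots,j]\le\tfrac12Y_j+C.$$

The constant accounts for the coordinate, if any, that spiked in cycle $j$. By induction, $\mathbb E[Y_{j+1}\mathbf 1_{\mathcal G_j}]\le2C$. Markov's inequality yields

$$\Pr(\mathcal G_T^{\,c})\le Te^{-2l/3}+\frac{CT}{\epsilon'S_*^2}\le0.1.$$

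**The outcomes.** On $\mathcal G_T$, a prescribed pass ends with $G^2\le2Y_j+2T\le4\epsilon'S_*^2$. A prescribed failure with $t\ge t_0$ ends with $G\ge cS_*$. Before that, $G$ is constant and $G^2\le2T$. So Algorithm 1, given the same samples, follows the prescribed schedule through cycle $T$.

During this time the $T$ added coordinates retain a gap of at least $0.9T\bar w$. The initial gap is at most $1.3T\bar w$. Hence $\delta_t\ge\frac12$ for $t\le T+1$, and

$$N_{T+1}\ge nS_*T/2\ge c\,n^{1/4}\kappa^{3/4}.\qquad∎$$
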